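# Whole-Body Passivity in Collaborative Grasping with Under-Actuated Aerial Manipulators: An Exact Criterion at Hover and the Minimum Team Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a team of under-actuated aerial manipulators (AMs), hovering with a rigid object, can be made passive with respect to forces on all of its bodies. Contacts are assumed not to slip, and motions that no actuator can damp are assumed to meet some air drag. For smooth finite-dimensional controllers, a geometric condition on the thrust vectors is necessary and sufficient for local passivity with exponential stability. The same condition decides whether one state feedback can exponentially stabilize the hover for all rotational inertias. When it holds, a decentralized law without force sensors achieves both goals. Two AMs never satisfy the condition, while three with grippers suffice. With frictional fingertips, five suffice for every smooth object if actuator limits and collisions are disregarded, whereas four fail on a homogeneous ball with friction coefficient at most $2\sqrt2$. For permanently attached loads, the same law gives passivity and convergence from arbitrary positions and velocities, under a condition on the total weight and the admissible attitudes.

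## I. Introduction

Several aerial manipulators (AMs) can together lift an object that is too heavy for any one of them. Controllers for such teams usually rely on a dynamic model and on an allocation of forces among the vehicles [1]–[3]. Passivity offers a simpler alternative, and it has been applied to single vehicles in [4], [5]. For cable-suspended loads, [6] relates internal force to stability and passivity, and [7] derives the stiffness of the load. Both treat the vehicles as compliant points that can move in every direction.

The starting point of this paper is the work of Jeong and Kim [8], who keep the under-actuated dynamics. They design an impedance law for passivity at the end-effector and connect any number of AMs through the object. Their law uses the inertia model and the measured wrench, and it assumes that no external force acts anywhere else.

On a grounded robot, passivity gives much more. A PD law with gravity compensation is stable for every inertia and passive wherever the robot is touched [9], so it can be coupled to passive environments [10]. Force-closure grasps can likewise be stabilized by virtual springs [11]. We ask whether an aerial team can have these properties. It turns out that a single AM cannot, so the answer does not follow by interconnecting passive subsystems. A team can, provided that it is large enough and its thrusts are suitably arranged.

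We assume sticking contacts and some drag on the unactuated motions, and we disregard torque limits and collisions. The contributions are the following.

1. For a hover with a rigid object, one geometric condition characterizes both local whole-body passivity with exponential stability and inertia-independent stabilization. Necessity covers smooth, finite-dimensional, centralized controllers. Sufficiency uses a static decentralized law (Theorem 1).
2. With grippers, the minimum team size is three (Theorem 2). With fingertips and unrestricted thrust, the smallest team that serves every smooth object, for every positive friction coefficient, has five members (Theorem 3).
3. For an unknown, permanently attached load, the law gives passivity and convergence from all positions and velocities, with bounded thrust. The attitudes must start in prescribed sets on which the thrusts can balance the weight with a margin (Theorem 4).

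The criterion rests on a coordinate in which thrust acts like the force of an ordinary prismatic actuator. Such *actuation coordinates* are studied for general Lagrangian systems in [12]. Once the coordinate is available, sufficiency is the classical potential-shaping argument [9], [13]. The resulting condition resembles the second-order analysis of frictionless grasps [14], although the contacts here have friction.

Section II derives the model. Section III gives the control law and proves the theorems. Section IV works out an example, and Section V concludes.

## II. System Modeling

### A. Dynamic equations of the team

Consider $N$ AMs and a rigid object with mass $m_0$ and center of mass (CoM) $p$. AM $i$ has total mass $m_i$. Its airframe has attitude $R_i$, angular velocity $\omega_i$ in the world frame, and thrust axis $b_i=R_ie_3$, which passes through an airframe point $x_i$. Its arm has any number of actuated revolute joints $q_i$, possibly none.

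We call $\theta_i=(R_i,q_i)$ the *posture* and write $\nu_i=(\omega_i,\dot q_i)$. The inputs are the thrust $f_i$ and the vector $\tau_i$ of airframe and joint torques. The total weight is $W=g\sum_{i=0}^N m_i$.

Each AM holds the object in one of two ways.

- A *gripper* is a rigid attachment.
- A *fingertip* is a sticking point contact, modeled as a ball joint. Its force must lie in the open friction cone with coefficient $\mu$.

The configuration $z$ belongs to $\mathbb R^3\times\mathcal S$, where the first factor is $p$ and $\mathcal S$ is a compact manifold. The dynamics are

$$M\ddot z+C\dot z+D\dot z+\nabla V=Q+w. \tag{1}$$

Here $M$ and $C$ are the inertia and Coriolis matrices, and $V$ is the gravity potential. The generalized force $w$ collects the external forces on **all** bodies. The actuator force $Q$ is defined by its power,

$$Q^T\dot z=\sum_i\left(f_i\,b_i^T\dot x_i+\tau_i^T\nu_i\right).$$

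The drag matrix $D\succeq0$ is smooth and independent of $p$. We assume that $\dot z^TD\dot z>0$ for each nonzero velocity with $\nu_i=0$ and $b_i^T\dot x_i=0$ for all $i$. This drag may be arbitrarily small, and none is needed where no such velocity exists.

A *hover* is an equilibrium $z^*$ with $w=0$, constant inputs, $f_i^*>0$, and admissible contact forces. Let $c_i$ be the vector from the CoM to contact $i$, and let $F_i$ be the force of AM $i$ on the object. The thrust vectors $t_i=f_i^*b_i^*$ satisfy

$$t_i=F_i+m_ige_3,\qquad \sum_iF_i=m_0ge_3. \tag{2}$$

If all contacts are fingertips, then also

$$\sum_i c_i\times F_i=0. \tag{3}$$

Conversely, admissible forces satisfying (2) and (3) with all $t_i\ne0$ define a hover. Each airframe is aligned with $t_i$, and its torques balance the remaining equations.

### B. Actuation coordinates

Fix a point $a_i$ in space, and define a coordinate $h_i$ and a new input $u_i$ by

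$$h_i=b_i^T(x_i-a_i),\qquad \tau_i=u_i+f_i\begin{bmatrix}b_i\times(x_i-a_i)\\0\end{bmatrix}. \tag{4}$$

Since $\dot h_i=b_i^T\dot x_i+\omega_i^T\big(b_i\times(x_i-a_i)\big)$, the actuator power becomes

$$Q^T\dot z=\sum_i\left(f_i\dot h_i+u_i^T\nu_i\right). \tag{5}$$

Near a hover, take $a_i=x_i^*$ and use local coordinates centered at the hover. Let $\sigma$ collect all $h_i$ and $\theta_i$, and let $u$ collect the conjugate inputs. Then $Q=(\partial\sigma/\partial z)^Tu$, so $z^*$ is a critical point of $V-u^{*T}\sigma$. Denote the Hessian of this function by $H$, and put $B=(\partial\sigma/\partial z)^T$ at $z^*$. The linearization of (1) is

$$M\ddot z+D\dot z+Hz=B\,\delta u+w. \tag{6}$$

Let $\mathcal X$ be the space of velocities with $\nu_i=0$ for all $i$. In such a motion, each AM translates with its contact point. An element of $\mathcal X$ is therefore determined by the object twist $\xi=(v,\omega)$. If all contacts are fingertips, every twist occurs. If there is a gripper, exactly the twists with $\omega=0$ occur.

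We call $\xi\in\mathcal X$ a *sliding twist* if

$$t_i^T(v+\omega\times c_i)=0,\qquad i=1,\dots,N. \tag{7}$$

In a sliding twist, each AM moves perpendicular to its own thrust, while the contacts still stick. By (5), the sliding twists form $\ker B^T$.

**Lemma 1 (Geometric stiffness).** *For $\xi=(v,\omega)\in\mathcal X$,*

$$\xi^TH\xi=G(\omega):=\sum_i(\omega\times F_i)^T(\omega\times c_i). \tag{8}$$

*Proof.* Fix all postures and rotate the object by $e^{\hat\phi}$, where $\hat\phi\,y=\phi\times y$. AM $i$ translates with the point $p_i=p+e^{\hat\phi}c_i$. By (2), and up to a constant,

$$V-u^{*T}\sigma=m_0ge_3^Tp+\sum_i(m_ige_3-t_i)^Tp_i=-\sum_iF_i^Te^{\hat\phi}c_i .$$

At a critical point, the Hessian of a restriction is the restriction of the Hessian. The second derivative in the direction $\omega$ is $-\sum_iF_i^T\hat\omega^2c_i=G(\omega)$. ∎

## III. Control Framework

### A. Control strategy

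By (5), an AM can emulate springs and dampers on $h_i$ and on its posture. It then behaves like a plate, normal to $b_i$, that rests on a spring-loaded frictionless peg at $a_i$. A single plate slides off its peg. Several plates with different slopes, joined through the object, can hold one another in place. We will show that no controller achieves stable whole-body passivity at a hover where this mechanism fails.

A *controller* means a smooth, time-invariant, finite-dimensional dynamic feedback of $(z,\dot z)$, with a specified equilibrium at which it outputs the hover inputs. It may be centralized.

The closed loop is *whole-body passive* at the hover if

$$\int_0^T w^T\dot z\,dt\ge0$$

for every motion that starts at the equilibrium and along which the state deviation and $w$ remain sufficiently small.

### B. Control design

Let $0\le\underline f_i<\overline f_i$ be thrust limits. Choose a real-analytic bijection $\phi_i:\mathbb R\to(\underline f_i,\overline f_i)$ with $\phi_i'>0$, for example a shifted and scaled $\tanh$. Choose also a posture potential $P_i$, whose gradient is defined by $\dot P_i=\nu_i^T\nabla P_i$. With gains $k,d>0$, the control law is (4) together with

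$$f_i=\phi_i(-kh_i-d\dot h_i),\qquad u_i=-\nabla P_i-d\nu_i. \tag{9}$$

Each AM uses only its own position, posture and velocities.

Define

$$\Phi_i(h)=-\int_0^h\phi_i(-k\eta)\,d\eta,\qquad U=V+\sum_i\big(\Phi_i(h_i)+P_i\big),\qquad S=\tfrac12\dot z^TM\dot z+U .$$

Equations (1), (5) and (9) give the exact balance

$$\dot S=w^T\dot z-\mathcal R, \tag{10}$$

$$\mathcal R=\dot z^TD\dot z+d\sum_i\|\nu_i\|^2+\sum_i\big[\phi_i(-kh_i)-\phi_i(-kh_i-d\dot h_i)\big]\dot h_i .$$

By $\phi_i'>0$ and the drag assumption, $\mathcal R$ is at least a positive multiple of $\|\dot z\|^2$ on each compact set of states.

To regulate a given hover whose thrusts lie strictly within the limits, we take

$$a_i=x_i^*,\qquad\phi_i(0)=f_i^*,\qquad P_i=-u_i^{*T}\theta_i+\tfrac k2\|\theta_i\|^2 \tag{11}$$

in local coordinates. Only static quantities appear in (11).

### C. Controller analysis

The first lemma will allow us to lock a motion by making its inertia large. Let $\Omega=\{s\in\mathbb C:\operatorname{Re}s>0\}\cup\{0\}$.

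**Lemma 2 (Large inertia).** *Let $\pi_0,\dots,\pi_r$ be polynomials with $\pi_r\not\equiv0$. If $\sum_j(\lambda s^2)^j\pi_j(s)$ has no zero in $\Omega$ for any $\lambda>0$, then $\pi_r$ has no zero in $\Omega$.*

*Proof.* Put $\Pi(s,y)=\sum_jy^{r-j}\pi_j(s)$. The function $\Pi(s,1/(\lambda s^2))$ has no zero in the open right half-plane. It converges there to $\pi_r$, locally uniformly, as $\lambda\to\infty$. By Hurwitz's theorem, $\pi_r$ has no zero there either.

Suppose that $\pi_r(0)=0$. The curve $\Pi=0$ then passes through the origin. It contains neither coordinate axis, because $\pi_0(0)\neq0$ and $\pi_r\not\equiv0$. By Puiseux's theorem [15], it has a branch

$$s=\zeta^\alpha,\qquad y=\zeta^\beta\gamma(\zeta),$$

with integers $\alpha,\beta\ge1$ and a holomorphic $\gamma$ such that $\gamma(0)\neq0$.

Let $L=2\alpha+\beta$. On this branch, the equation $y=1/(\lambda s^2)$ reads $\zeta^L\gamma(\zeta)=1/\lambda$. For large $\lambda$ it has $L$ small solutions, whose arguments tend to values spaced by $2\pi/L$. The limiting arguments of $s$ therefore go around the circle in steps of $2\pi\alpha/L<\pi$. One of them lies in $(-\pi/2,\pi/2)$, which gives a zero in $\Omega$. This is a contradiction. ∎

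**Theorem 1 (Exact criterion).** *For a hover with a rigid object, the following statements are equivalent.*

- *(a) $G(\omega)>0$ for every nonzero sliding twist $(v,\omega)$.*
- *(b) Some controller, which may also measure $w$, makes the hover exponentially stable and whole-body passive.*
- *(c) Some controller makes the hover exponentially stable for all physically consistent rotational inertias of the bodies, with their masses and CoMs fixed.*
- *(d) For every sufficiently large $k$ and every $d>0$, the decentralized law (9), (11) makes the hover exponentially stable and whole-body passive for all such inertias.*

*Proof.* Clearly (d) implies (b) and (c). We use the fact that an equilibrium of a smooth system is exponentially stable exactly when its linearization is [16].

**(a) ⇒ (d).** With (11), $\nabla U(z^*)=0$ and

$$\nabla^2U(z^*)=H+kB\Gamma B^T,$$

where $\Gamma\succ0$ is diagonal and independent of $k$. By Lemma 1, $H$ is positive definite on $\ker B^T$. Hence $\nabla^2U(z^*)\succ0$ for large $k$. Indeed, otherwise there are unit vectors $\xi_k$ with $\xi_k^T(H+kB\Gamma B^T)\xi_k\le0$ as $k\to\infty$. A limit point $\xi$ would lie in $\ker B^T$ and satisfy $\xi^TH\xi\le0$.

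The threshold for $k$ does not involve $M$. The linearized closed loop has positive definite inertia, damping and stiffness, so it is exponentially stable. Since $S$ has a local minimum at the hover, (10) gives passivity. By continuity, the fingertip forces stay in their cones for small deviations and small external forces.

**(b) ⇒ (a).** Let $Y(s)$ be the stable transfer matrix from $w$ to $z$ of the linearized closed loop. Apply the input $\epsilon w$ in the passivity inequality, divide by $\epsilon^2$, and let $\epsilon\to0$. This shows that the linearization is passive. Hence $sY(s)$ is positive real:

$$sY(s)+\bar s\,\overline{Y(s)}^{\,T}\succeq0\qquad(\operatorname{Re}s>0).$$

Let $s\to0$ along the ray with argument $\alpha$, and put $Y_0=Y(0)$. We obtain

$$e^{j\alpha}Y_0+e^{-j\alpha}Y_0^T\succeq0,\qquad|\alpha|<\pi/2 .$$

The limits $\alpha\to\pm\pi/2$ give $Y_0=Y_0^T$, and $\alpha=0$ gives $Y_0\succeq0$.

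In steady state, (6) reads $HY_0=BU_0+I$ for some matrix $U_0$. Let $\xi$ be a sliding twist. Multiplying by $\xi^T$ and transposing gives $\xi=Y_0H\xi$. Therefore

$$G(\omega)=\xi^TH\xi=(H\xi)^TY_0(H\xi)\ge0 .$$

Equality forces $Y_0H\xi=0$, that is, $\xi=0$.

**(c) ⇒ (a).** Write the linearized controller as

$$\dot\eta=A\eta+L_0z+L_1\dot z,\qquad\delta u=K_0z+K_1\dot z+K_2\eta .$$

For a subspace $\mathcal Y$ of velocities with basis matrix $E$, define

$$\chi_{\mathcal Y}(s)=\det\begin{bmatrix}E^T\big(Ms^2+Ds+H-BK_0-BK_1s\big)E&-E^TBK_2\\-(L_0+L_1s)E&sI-A\end{bmatrix}. \tag{12}$$

This real polynomial has leading coefficient $\det(E^TME)>0$, and a change of basis multiplies it by a positive number. For the whole space it is a positive multiple of the closed-loop characteristic polynomial, so it has no zero in $\Omega$.

Replace $M$ by $M+\lambda\Delta$ with $\Delta\succeq0$, and choose $E$ so that $E^T\Delta E=\operatorname{diag}(I,0)$. Then (12) is a polynomial in $\lambda s^2$ whose top coefficient is $\chi_{\mathcal Y\cap\ker\Delta}$. By Lemma 2, if $\chi_{\mathcal Y}$ has no zero in $\Omega$ for any $\lambda>0$, neither does $\chi_{\mathcal Y\cap\ker\Delta}$. We apply this three times. Each added tensor below preserves the triangle inequalities for principal moments, so it is physically consistent.

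First, add $\lambda I$ to the inertia tensor of every airframe and link. The joints are revolute, so $\ker\Delta=\mathcal X$. Thus $\chi_{\mathcal X}$ has no zero in $\Omega$, whatever the inertia of the object.

Second, add $\lambda I$ to the inertia tensor of the object. This shows that $\chi_{\mathcal T}$ has no zero in $\Omega$, where $\mathcal T\subset\mathcal X$ is the space of translations.

Let $\xi=(v,\omega)$ be a nonzero sliding twist. When $\xi$ is used as a basis vector, its row in (12) at $s=0$ is $[\xi^THE\;\;0]$. Polarizing (8) shows that $\xi^TH$ vanishes on $\mathcal T$. If $\omega=0$, then $\xi\in\mathcal T$, and this zero row gives $\chi_{\mathcal T}(0)=0$. Hence $\omega\ne0$.

Third, instead add $\lambda(I-\omega\omega^T/\|\omega\|^2)$ to the inertia tensor of the object. This shows that $\chi_{\mathcal T+\mathbb R\xi}$ has no zero in $\Omega$. Expansion along the row of $\xi$ gives

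$$\chi_{\mathcal T+\mathbb R\xi}(0)=G(\omega)\,\chi_{\mathcal T}(0).$$

Both polynomials have a positive leading coefficient and no zero on $[0,\infty)$. Both are therefore positive at $0$, and $G(\omega)>0$. ∎

We call a hover *passivatable* if it satisfies these conditions. The next two theorems determine how many AMs this requires.

**Theorem 2 (Team size).** *No hover with $N\le2$ is passivatable. Moreover:*

- *(i) If there is a gripper, a hover is passivatable exactly when the thrust axes span $\mathbb R^3$. Three AMs with grippers suffice for every object, with axes arbitrarily close to vertical.*
- *(ii) If all contacts are fingertips, a passivatable hover has $N\ge6-n_+$, where $n_+$ is the number of positive eigenvalues of $G$.*
- *(iii) Let all contacts be fingertips, among them six distinct points with no five collinear. Then almost every admissible equilibrium force distribution gives a passivatable hover.*

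*Proof.* (i) With a gripper, every sliding twist has $\omega=0$ and hence $G=0$. Condition (a) then says that no $v\neq0$ is orthogonal to all $t_i$. For three grippers, choose independent, nearly vertical $t_i$ with sum $We_3$. The grippers supply the moments needed for equilibrium.

(ii) The sliding twists form a space of dimension at least $6-N$. The form $(v,\omega)\mapsto G(\omega)$ must be positive definite on it, so $6-N\le n_+\le3$. Together with (i), this excludes $N\le2$.

(iii) Let $\mathcal L_i=\{(t,c_i\times t):t\in\mathbb R^3\}$. Equations (2) and (3) say that the wrenches $(t_i,c_i\times t_i)\in\mathcal L_i$ sum to

$$w_0=\Big(We_3,\ \sum_im_ig\,c_i\times e_3\Big)\ne0 .$$

Their solutions form an affine space. If the wrenches at the six given points are independent, (7) has only the zero solution and (a) holds. Their determinant is a polynomial on this affine space, so it suffices to find one solution where it is nonzero.

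Rado's theorem [17] states that a finite family of subspaces has linearly independent representatives if any $j$ of its members span at least $j$ dimensions. One $\mathcal L_i$ has dimension 3. Two at distinct points span dimension 5, and three at non-collinear points span dimension 6. The theorem therefore applies to any six of $\mathbb Rw_0,\mathcal L_1,\dots,\mathcal L_6$.

The seven corresponding determinants are thus nonzero polynomials. For generic $\ell_i\in\mathcal L_i$, any six of $w_0,\ell_1,\dots,\ell_6$ are independent. It follows that $w_0=\sum_{i\le6}\alpha_i\ell_i$ with all $\alpha_i\neq0$. The wrenches $\alpha_i\ell_i$, completed by zeros for $i>6$, give the required solution. ∎

By (ii), a grasp with $G\preceq0$ needs six fingertips. A suitable placement of the contacts always saves one, but in general no more.

**Theorem 3 (Five fingertips).** *Let all contacts be fingertips, with any $\mu>0$ and any AM masses.*

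- *(i) If the object is a ball with its CoM at the center and $\mu\le2\sqrt2$, no hover with $N\le4$ is passivatable.*
- *(ii) Every compact solid with $C^1$ boundary has, in every orientation, a passivatable hover with $N=5$, if thrust magnitudes and directions are unrestricted.*
- *(iii) In at least one orientation of the solid, such hovers exist with all thrust axes arbitrarily close to vertical.*

*Proof.* (i) By Theorem 2(ii), $G$ would be positive definite on some plane. Let $n$ be its unit normal and $\omega',\omega''$ an orthonormal basis of it. The angle $\beta_i$ between $F_i$ and $-c_i$ is less than $\arctan2\sqrt2$, so $\cos\beta_i>1/3$. Using $(F^Tn)(c^Tn)\le\frac12(F^Tc+\|F\|\|c\|)$, we obtain

$$G(\omega')+G(\omega'')=\sum_i\big[F_i^Tc_i+(F_i^Tn)(c_i^Tn)\big]\le\tfrac12\sum_i\|F_i\|\|c_i\|(1-3\cos\beta_i)<0 .$$

This is a contradiction.

We prove (ii) and (iii) together, using forces nearly parallel to a unit vector $n$:

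$$F_i=\kappa(\varphi_in+\epsilon y_i),\qquad t_i=\kappa(T_in+\epsilon r_i),\qquad\epsilon\downarrow0 .$$

The superscript $\perp$ denotes projection onto the plane normal to $n$, and $\rho_i=c_i^\perp$.

*Step 1: the contacts.* For (ii), take a diameter of the object. The boundary normals at its ends are parallel to it. Choose a non-vertical line close to this diameter, with direction $n$. Near its two ends, the boundary is a graph over $n^\perp$. The friction cones contain $n$ at one end and $-n$ at the other.

At the first end, place three contacts whose projections form a small equilateral triangle centered on the line, and set $\varphi_i=1/3$. At the other end, place two contacts whose projections are symmetric about the line, and set $\varphi_i=-1/2$. The forces $\varphi_in$ have zero resultant wrench. Take $\kappa=1/\epsilon$, and let the $y_i$ balance the weight of the object. Then $T_i=\varphi_i$ and $r_i=y_i+m_ige_3$.

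For (iii), turn the object so that a boundary point farthest from the CoM lies directly below the CoM. The inward normal there is $n=e_3$. Place five contacts nearby, with projections forming a regular pentagon centered at $0$. Take $\varphi_i=m_0g/5$ and $\kappa=1$, and let the $y_i$ have zero resultant wrench. Then $T_i=\varphi_i+m_ig>0$ and $r_i=y_i$, so the tilts are $O(\epsilon)$.

In both cases we obtain a hover for small $\epsilon$. Moreover, $T_i\neq0$, $\sum_i\varphi_i\rho_i=0$, and the $\rho_i$ are not collinear. By the last property, the components $n^Ty_i$ can always be chosen to balance the force along $n$ and the moments normal to $n$. The remaining constraints are

$$\sum_iy_i^\perp=m_0g\,e_3^\perp,\qquad\sum_i\rho_i\times y_i^\perp=0. \tag{13}$$

They define a nonempty affine space $\mathcal A$, on which $r_i^\perp=y_i^\perp+m_ige_3^\perp$.

*Step 2: a sufficient condition.* Let $\Xi$ be the $5\times5$ matrix with rows $(1,\ \rho_i^T,\ r_i^{\perp T}/T_i)$, in coordinates on $n^\perp$. We claim that (a) holds for small $\epsilon$ if

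$$\det\Xi\ne0,\qquad\sum_i\rho_i^Ty_i^\perp>0. \tag{14}$$

Write $v=v^\perp+\epsilon\alpha n$ and $\omega=\psi n+\epsilon\beta$ with $\beta\perp n$. After division by $\epsilon T_i$, equation (7) becomes

$$\alpha+(n\times\beta)^T\rho_i+\frac{r_i^{\perp T}}{T_i}\big(v^\perp+\psi\,n\times\rho_i\big)+\epsilon\frac{r_i^T}{T_i}\big(\alpha n+\beta\times c_i\big)=0 .$$

The coefficient matrix of $(\alpha,n\times\beta,v^\perp)$ is $\Xi+O(\epsilon)$. The sliding twists therefore form a line, spanned by a twist with $\psi=1$ and with $\beta$ bounded as $\epsilon\to0$. For this twist,

$$\omega\times F_i=\kappa\epsilon\big(n\times(y_i-\varphi_i\beta)+O(\epsilon)\big),\qquad\omega\times c_i=n\times\rho_i+O(\epsilon).$$

Since $\sum_i\varphi_i\rho_i=0$, we get

$$G(\omega)=\kappa\epsilon\Big(\sum_i\rho_i^Ty_i^\perp+O(\epsilon)\Big)>0 .$$

*Step 3: choice of the $y_i$.* Let $\bar\rho$ be the mean of the $\rho_i$. Adding $\rho_i-\bar\rho$ to each $y_i^\perp$ preserves (13) and increases the sum in (14). That sum is thus positive on an open half-space of $\mathcal A$. It remains to show that the polynomial $\det\Xi$ is not identically zero on $\mathcal A$.

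The space

$$\mathcal N=\Big\{\eta\in\mathbb R^5:\ \sum_i\eta_i=0,\ \sum_i\eta_i\rho_i=0\Big\}$$

has dimension two. The matrix $\Xi$ is invertible exactly when $\Lambda(\eta)=\sum_i\eta_ir_i^\perp/T_i$ is injective on $\mathcal N$.

For (iii), take a basis $\eta^1,\eta^2$ of $\mathcal N$ and set $y_i^\perp=(\eta_i^1,\eta_i^2)$. This satisfies (13). The matrix of $\Lambda$ has entries $\sum_i\eta_i^j\eta_i^l/T_i$, so it is positive definite.

For (ii), the vector $T=(T_i)$ belongs to $\mathcal N$. Complete it to a basis $T,\eta$. Everywhere on $\mathcal A$ we have $\Lambda(T)=We_3^\perp\neq0$. Adding $\rho_j-\rho_l$ to $y_j^\perp$ and subtracting it from $y_l^\perp$ preserves (13) and changes $\Lambda(\eta)$ by

$$(\eta_j/T_j-\eta_l/T_l)(\rho_j-\rho_l).$$

The ratio $\eta_i/T_i$ is not constant in $i$. Neither is the component of $\rho_i$ normal to $e_3^\perp$. Two nonconstant functions on a set always differ simultaneously on some pair $j,l$. Using this pair, we can make $\Lambda(\eta)$ independent of $\Lambda(T)$. ∎

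The results so far are local. For the last theorem, assume that the contacts cannot break. The load may now be any mechanism for which the team has configuration space $\mathbb R^3\times\mathcal S$, with $\mathcal S$ compact and with real-analytic kinematics. The first factor is the common translation. Any tree of rigid bodies with revolute and ball joints qualifies, including cables modeled as chains of links. The drag assumption of Section II is retained.

Let $P_i$ be real-analytic on an open set $\mathcal O_i$ of postures, with compact sublevel sets. For instance, $-\log(b_i^Tb_i^0-\cos\gamma)$ confines the thrust axis to a cone around $b_i^0$. Let $\mathcal K_i$ be the closure of the set of axes that occur in $\mathcal O_i$, and define

$$Z(b)=\Big\{\sum_if_ib_i:\ \underline f_i\le f_i\le\overline f_i\Big\}.$$

**Theorem 4 (Unknown attached loads).** *In this setting, suppose that*

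$$We_3\in\operatorname{int}Z(b)\quad\text{for all }b\in\mathcal K_1\times\dots\times\mathcal K_N. \tag{15}$$

*Apply (9) with any points $a_i$ and gains $k,d>0$, from any initial state with $\theta_i\in\mathcal O_i$.*

- *(i) The team is passive from $w$ to $\dot z$, with a storage function whose sublevel sets are compact. If $\int_0^tw^T\dot z$ is bounded above, the state stays in a compact set.*
- *(ii) If $w=0$, the state converges to a single equilibrium.*

*Conversely, suppose that $We_3\notin Z(b)$ at some configuration. Then there is a motion from rest at that configuration along which $\int_0^tw^T\dot z\to-\infty$, whatever torques and admissible thrusts are applied.*

*Proof.* (i) By (15) and compactness, there is $\delta>0$ such that

$$\sum_i\max\big(\underline f_ib_i^Te,\ \overline f_ib_i^Te\big)-We_3^Te\ge2\delta \tag{16}$$

for all unit vectors $e$ and all $b$ in (15). The limits of $\phi_i$ give

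$$\Phi_i(h)=\max(-\underline f_ih,\,-\overline f_ih)+o(|h|),\qquad|h|\to\infty .$$

Since $\mathcal S$ is compact, $h_i-b_i^Tp$ and $V-We_3^Tp$ are bounded. Taking $e=-p/\|p\|$ in (16) yields

$$U\ge\delta\|p\|+\sum_iP_i-\text{const}.$$

Hence $S$ is bounded below and has compact sublevel sets. The claims follow from (10).

(ii) We follow the method of [18]. Norms and gradients refer to the metric $M$, and $\gamma_1,\gamma_2,\dots$ are positive constants. The motion stays in a compact set, where its covariant acceleration is $-\operatorname{grad}U+O(\|\dot z\|)$. Put

$$S_\epsilon=S+\epsilon\langle\operatorname{grad}U,\dot z\rangle,\qquad\eta=\|\dot z\|+\|\operatorname{grad}U\|.$$

For small $\epsilon>0$,

$$\dot S_\epsilon\le-\gamma_1\|\dot z\|^2-\epsilon\|\operatorname{grad}U\|^2+\epsilon\gamma_2\|\dot z\|\,\eta\le-\gamma_3\eta^2 .$$

Thus $\eta$ is square integrable. It is also Lipschitz in time, so $\eta\to0$. Consequently $S_\epsilon$ decreases to a limit $U_\infty$, and the limit points of $z$ form a compact set of critical points at that level.

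The Łojasiewicz inequality [19] states that, near a critical point $\bar z$ of an analytic function, $|U-U(\bar z)|^\vartheta\le\gamma_4\|\operatorname{grad}U\|$ for some $\vartheta\in[\frac12,1)$. Cover the limit set by finitely many such neighborhoods and take the largest exponent. Since $S_\epsilon-U=O(\eta^2)$, we obtain $(S_\epsilon-U_\infty)^\vartheta\le\gamma_5\eta$ for large $t$. Either the motion stops in finite time, or

$$-\frac{d}{dt}(S_\epsilon-U_\infty)^{1-\vartheta}\ge\gamma_6\eta .$$

In both cases $\int_0^\infty\|\dot z\|\,dt<\infty$. Hence $z$ converges to a critical point of $U$.

For the converse, separate $We_3$ from the compact convex set $Z(b)$. This gives a unit vector $e$ and $\delta>0$ such that

$$e^T\Big(\sum_if_ib_i-We_3\Big)\ge\delta$$

for all admissible thrusts. Translate the whole mechanism along $e$, accelerating it to a constant speed $\upsilon$. The torques do no work, and the energy balance at constant speed gives

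$$w^T\dot z\le-\delta\upsilon+O(\upsilon^2).$$

For small $\upsilon$, the right-hand side is a negative constant. ∎

### D. Controller discussion

*1) Passivity belongs to the team.* Consider one planar multi-rotor under (9), (11), with lateral offset $x$ and tilt $\theta$. Its potential contains $-f^*\theta x+\frac k2\theta^2$. It therefore tilts away from its set point, and its lateral stiffness is $-f^{*2}/k$. The axial stiffness of the other AMs compensates for this. In particular, the approach phase must be flown with a conventional controller.

*2) Relation to end-effector passivity.* Theorem 2 does not conflict with the two-AM grasp of [8], which uses the inertia model and restricts forces to the end-effectors. It shows that no smooth redesign can make a two-AM grasp both exponentially stable and passive at every body. Nor can one state feedback stabilize it exponentially for every rotational inertia. These negative results persist with smooth finite-dimensional motor dynamics, which can be absorbed into the controller.

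*3) Payload and failures.* Let $N\ge3$ identical AMs have nominal axes equally spaced on a vertical cone of half-angle $\alpha\in(0,\pi/2)$. For sufficiently narrow sets $\mathcal K_i$, condition (15) holds whenever

$$N\underline f\cos\alpha<W<N\overline f\cos\alpha .$$

The loss of payload can thus be made arbitrarily small. An AM that shuts down becomes part of the load. If (15) and the drag assumption hold for the remaining AMs, Theorem 4 applies to them without any change of control law.

*4) Limitations.* For frictional fingertips, absence of slip is guaranteed only near the hover. The construction in Theorem 3(ii) may need large thrusts and inverted airframes, which Theorem 3(iii) avoids by choosing the orientation. Theorem 4 does not prescribe which equilibrium is reached.

## IV. Analytical Example

Consider an even number $N\ge6$ of identical AMs with fingertips, equally spaced on the equator of a homogeneous ball of radius $\rho$. Let $e_{r,i}$ and $e_{\phi,i}$ be the radial and tangential unit vectors. Take

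$$F_i=-\lambda e_{r,i}+(-1)^i\gamma\,e_{\phi,i}+\frac{m_0g}{N}e_3 .$$

These forces satisfy (2) and (3). They lie inside the friction cones if $\mu\lambda>\sqrt{\gamma^2+(m_0g/N)^2}$.

### A. Symmetric squeezing

Let $\gamma=0$. Rotation about the vertical axis is then a sliding twist, and $G(e_3)=-N\lambda\rho<0$. By Theorem 1, this grasp is not passivatable, however many AMs take part and however hard they squeeze.

### B. Alternating tangential forces

Let $\gamma\neq0$ and $T=W/N$. Equation (7) reads

$$Tv_3+(-1)^i\gamma\rho\,\omega_3-\lambda e_{r,i}^Tv+e_{\phi,i}^T\big((-1)^i\gamma v-\rho T\omega\big)=0 .$$

For each parity of $i$, the left-hand side is a trigonometric polynomial of degree one in the contact angle. It has at least three zeros, so it vanishes identically.

Subtracting the two identities gives $\omega_3=v_1=v_2=0$. Either identity then gives $v_3=\omega_1=\omega_2=0$. There is no nonzero sliding twist, so an arbitrarily small alternating force makes the grasp passivatable, even without air drag.

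## V. Conclusion

This paper characterizes, for sticking contacts and smooth controllers, the hovers at which a team of under-actuated AMs can be made exponentially stable and whole-body passive. They are also the hovers that can be stabilized independently of the rotational inertias, and a decentralized law without force sensing covers all of them (Theorem 1). The minimum team size is three with grippers (Theorem 2). With fingertips and unrestricted thrust, the worst-case minimum over smooth objects is five (Theorem 3). For attached loads that satisfy (15), the same law gives passivity and convergence without a model of the load (Theorem 4).

## References

[1] D. Mellinger, M. Shomin, N. Michael, and V. Kumar, "Cooperative grasping and transport using multiple quadrotors," in *Distributed Autonomous Robotic Systems*, Springer, 2013, pp. 545–558.

[2] H. Yang and D. Lee, "Hierarchical cooperative control framework of multiple quadrotor-manipulator systems," in *IEEE ICRA*, 2015, pp. 4656–4662.

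[3] O. Yago Nieto and L. Colombo, "Learning-based geometric leader–follower control for cooperative rigid-payload transport with aerial manipulators," arXiv:2602.21768, 2026.

[4] M. J. Kim, R. Balachandran, M. De Stefano, K. Kondak, and C. Ott, "Passive compliance control of aerial manipulators," in *IEEE/RSJ IROS*, 2018, pp. 4177–4184.

[5] B. Yüksel, C. Secchi, H. H. Bülthoff, and A. Franchi, "Aerial physical interaction via IDA-PBC," *Int. J. Robotics Research*, vol. 38, no. 4, pp. 403–421, 2019.

[6] M. Tognon, C. Gabellieri, L. Pallottino, and A. Franchi, "Aerial co-manipulation with cables: The role of internal force for equilibria, stability, and passivity," *IEEE Robotics and Automation Letters*, vol. 3, no. 3, 2018.

[7] A. Franchi and A. Afifi, "Passive Cartesian stiffness in cable-suspended aerial manipulation via movable compliant anchors," arXiv:2609.40102, 2026.

[8] J. Jeong and M. J. Kim, "Passivity-based decentralized control for collaborative grasping of under-actuated aerial manipulators," arXiv:2303.10567, 2023.

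[9] M. Takegaki and S. Arimoto, "A new feedback method for dynamic control of manipulators," *ASME J. Dynamic Systems, Measurement, and Control*, vol. 103, no. 2, 1981.

[10] J. E. Colgate and N. Hogan, "Robust control of dynamically interacting systems," *Int. J. Control*, vol. 48, no. 1, 1988.

[11] V.-D. Nguyen, "Constructing stable grasps," *Int. J. Robotics Research*, vol. 8, no. 1, 1989.

[12] P. Pustina, C. Della Santina, F. Boyer, A. De Luca, and F. Renda, "Input decoupling of Lagrangian systems via coordinate transformation: General characterization and its application to soft robotics," *IEEE Trans. Robotics*, vol. 40, 2024.

[13] A. J. van der Schaft, "Stabilization of Hamiltonian systems," *Nonlinear Analysis: Theory, Methods & Applications*, vol. 10, no. 10, 1986.

[14] E. Rimon and J. W. Burdick, "Mobility of bodies in contact. I. A 2nd-order mobility index for multiple-finger grasps," *IEEE Trans. Robotics and Automation*, vol. 14, no. 5, 1998.

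[15] C. T. C. Wall, *Singular Points of Plane Curves*. Cambridge University Press, 2004.

[16] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[17] R. Rado, "A theorem on independence relations," *Quarterly J. Mathematics*, vol. 13, pp. 83–89, 1942.

[18] A. Haraux and M. A. Jendoubi, "Convergence of solutions of second-order gradient-like systems with analytic nonlinearities," *J. Differential Equations*, vol. 144, no. 2, 1998.

[19] S. Łojasiewicz, "Une propriété topologique des sous-ensembles analytiques réels," in *Les Équations aux Dérivées Partielles*, CNRS, 1963, pp. 87–89.
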